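# Exact Monotonicity Can Cost Exponentially Many Experts in Uniform Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-conditioned monotonic networks combine shared response surfaces through gates and guarantee monotonicity by sign and order constraints. Weaker constraints or factorized Bernstein coefficients might be expected to make such models small whenever the target is close to low rank. This paper shows that the expectation fails in the uniform norm. Fix $0<\varepsilon<1/4$. For all large $d$, there is a partially monotonic multilinear target, with $d$ constrained features and values in $[0,1]$, that $O(d)$ unrestricted experts approximate within $\varepsilon$, whereas every exactly monotonic mixture within $1/2-\varepsilon$ needs $2^{\Omega(d)}$ experts. The lower bound allows signed gates and nonmonotonic experts. It also applies to the total width of context-modulated monotonic networks with one smooth layer. For continuous targets, a gap from $r$ to $2^{\Omega(r)}$ experts occurs in the fixed dimension $4\lceil1/\varepsilon\rceil+2$, and the order of this exponent is optimal when $\varepsilon\le1/8$. Finally, an explicit ordered Bernstein surface lies within $\varepsilon$ of a sum of $O(d^3)$ products of univariate functions, while every monotonic sum of this kind within $1/2-\varepsilon$ has $2^{\Omega(d^{1/4})}$ terms.

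## 1 Introduction

A partially monotonic score is nondecreasing in its constrained features at every value of its context features. Context-Conditioned Monotonic Response Surface Networks (CMRSN; Anonymous, 2026) obtain this property by mixing monotonic experts with nonnegative, context-dependent weights. Each expert contains a smooth block and a Bernstein polynomial with ordered coefficients. The universal approximation theorem for CMRSN assigns one expert to each member of a cover of the context space, and each expert stores exponentially many coefficients. Its authors propose sparse or factorized Bernstein representations as a way to reduce the second cost.

A natural goal for such improvements is a size close to that of the best unconstrained model. Nonnegative gates and monotonic experts are only sufficient conditions for monotonicity, so a better architecture could drop them and exploit cancellation. The limit of all such improvements is set by models in which only the final score must be monotonic.

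Consider a risk score deployed at many hospitals. Suppose that every hospital's response surface is monotonic, and that linear combinations of a few shared surfaces reproduce all of them within $\varepsilon$. If the fitted scores only had to be nonnegative, adding $\varepsilon$ would repair them. One might hope that monotonicity also has a repair that uses polynomially many shared surfaces and multiplies the error by a constant. The examples below rule out such a repair: unless it has exponentially many experts, a monotonic mixture can be barely more accurate than a constant.

This paper makes three contributions. Each concerns uniform approximation of targets with values in $[0,1]$, for fixed $0<\varepsilon<1/4$.

- For multilinear targets with $d$ constrained features, $O(d)$ unrestricted experts can achieve error $\varepsilon$ while monotonic mixtures need $2^{\Omega(d)}$ experts for error $1/2-\varepsilon$. The same lower bound holds for the total width of a CMRSN with one smooth layer.
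- For continuous targets with $4\lceil1/\varepsilon\rceil+2$ constrained features and one context feature, the corresponding gap is from $r$ to $2^{\Omega(r)}$. For $\varepsilon\le1/8$, a covering argument matches the order of the exponent.
- For an explicit ordered Bernstein surface, exact monotonicity raises the number of product terms from $O(d^3)$ to $2^{\Omega(d^{1/4})}$, even when the permitted error grows from $\varepsilon$ to $1/2-\varepsilon$.

## 2 Related Work

**Monotonic architectures.** Lattice models impose order constraints on a coefficient tensor (Gupta et al., 2016), and Kronecker-factored lattices impose constraints on its factors (Bakst et al., 2021). Mikulincer & Reichman (2022) exhibit a monotonic function that polynomial-size threshold networks approximate, but for which threshold networks with nonnegative weights need size $\exp(d^{\alpha})$, $\alpha>0$. Their bound permits arbitrary depth and restricts every weight. The bounds here concern sums of products and permit arbitrary signs.

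**Nonnegative and approximate rank.** Nonnegative rank can be superpolynomial in rank, including in approximation problems (Fiorini et al., 2015; Braun et al., 2012). Those results constrain the factors. Requiring only the product to be nonnegative costs one unit of rank and a factor of two in uniform error. Chattopadhyay et al. (2020) composed mutually exclusive subcube indicators with XOR to obtain small approximate rank together with large randomized communication complexity. The targets below borrow their use of mutual exclusion.

**Shape-preserving approximation.** Monotonic polynomial approximation can be worse than unrestricted approximation by an unbounded factor (Lorentz & Zeller, 1969). Shape-preserving widths also optimize over the approximating subspace and are the closest earlier notion to the expert count studied here. Konovalov & Leviatan (2003) and Konovalov (2004) determine their orders for univariate classes. To my knowledge, no exponential separation was previously known between uniform low-rank approximation and its counterpart in which only the approximant must be monotonic.

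**Borrowed tools.** The proofs use small-bias sets (Naor & Naor, 1993), slice functions (Berkowitz, 1982), the relation between nuclear norms and Fourier coefficients of XOR functions (see Lee & Shraibman, 2009), and the Markov-inequality argument of Nisan & Szegedy (1994). Lemma 3(b) is a version of a point–box configuration of Chazelle (1990); see also Basit et al. (2021) and Chan & Har-Peled (2023).

## 3 Method

### 3.1 Problem setup

Write $x\in[0,1]^d$ for the constrained features and $u$ for the context. The coordinate-wise order is $\preceq$, and *monotonic* means nondecreasing in $x$ for every $u$. All errors are measured in the supremum norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,

$$0<\varepsilon<1/4,\qquad J=\lceil1/\varepsilon\rceil\le2/\varepsilon .$$

**Mixtures.** A mixture of size $R$ is a score

$$s(x,u)=\sum_{e=1}^{R}a_e(u)\,g_e(x),\tag{1}$$

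where the gates $a_e$ and experts $g_e$ are arbitrary real functions.

**Modulated scores.** A modulated score of size $R$ is

$$s(x,u)=\sum_{e=1}^{R}\psi_e\big(g_e(x),u\big),\tag{2}$$

where every $g_e$ and every $\psi_e(\cdot,u)$ is nondecreasing. The dependence on $u$ is arbitrary.

A CMRSN with $E$ experts and one smooth layer, of preactivation width $m_1$ and output width $n_1$, has form (2) with $R=E(m_1+n_1+1)$. Each preactivation, each residual coordinate, and each Bernstein block supplies one $g_e$. Gates, scales, shifts, basis replicas, score directions, and biases are absorbed into the $\psi_e$. One smooth layer is the setting of the CMRSN experiments.

**Complexities.** Let $R(f,\delta)$ be the least size of a mixture within $\delta$ of $f$. Let $R^{\uparrow}(f,\delta)$ be the least size of a monotonic score of either form (1) or (2) within $\delta$ of $f$.

For a target without context, let $\mathrm{CP}(f,\delta)$ be the least $R$ such that some function

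$$s(x)=\sum_{e=1}^{R}\prod_{i=1}^{d}g_{e,i}(x_i)\tag{3}$$

is within $\delta$ of $f$. Define $\mathrm{CP}^{\uparrow}(f,\delta)$ by also requiring $s$ to be monotonic, with no condition on its factors. Form (3) includes Bernstein polynomials whose coefficient tensors have rank at most $R$, and $R$-sparse expansions in any tensor-product basis.

### 3.2 Construction of the targets

The targets average $J$ simple pieces. Each piece can violate monotonicity, but no two pieces do so at the same time.

**Configurations.** A *grid* is a product of finite integer intervals. A *$\Delta$-configuration* in a grid $X$, with $\Delta\ge2$, consists of nonempty sets $\mathcal L,\mathcal U\subset X$ of lower and upper points, each point carrying a label $\lambda(\cdot)\in[\Delta]=\{1,\dots,\Delta\}$, such that:

1. Distinct lower points are incomparable.
2. Two distinct lower points lie below at most one common upper point.
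3. Each lower point lies below exactly one upper point of each label, and each upper point lies above exactly one lower point of each label.

For $\xi\in X$, put $D(\xi)=\{\ell\in\mathcal L:\ell\preceq\xi\}$.

**Test systems.** Let $\Gamma=\mathbb F_2^n$ and $\chi_t(z)=(-1)^{t\cdot z}$. For $Q=\sum_t\widehat Q(t)\chi_t$, write $\|\widehat Q\|_1=\sum_t|\widehat Q(t)|$.

Consider affine subspaces $A_{j,a},B_{j,b}\subset\Gamma$ for $j\in[J]$ and $a,b\in[\Delta]$. Piece $j$ is *in conflict* at $z$ if $z\in A_{j,a}\cap B_{j,b}$ for some $a,b$. Given labels $a_1,b_1,\dots,a_J,b_J$, set

$$V_j=\bigcap_{i\le j}B_{i,b_i}\cap\bigcap_{i>j}A_{i,a_i}\quad(0\le j\le J),\qquad W_j=V_{j-1}\cap V_j\quad(1\le j\le J).\tag{4}$$

The subspaces form a *test system with error function $\eta$* if the following hold.

- *Exclusion.* At every $z$, at most one piece is in conflict.
- *Mixing.* For all labels and all $j\in[J]$, the set $W_j$ is nonempty. Whenever $\Lambda\ge2$, $|Q|\le1$, and $\|\widehat Q\|_1\le\Lambda$,

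$$\big|\mathbb E_{V_{j-1}}Q-\mathbb E_{b_j}\mathbb E_{W_j}Q\big|\le\eta(\Lambda),\qquad \big|\mathbb E_{V_j}Q-\mathbb E_{a_j}\mathbb E_{W_j}Q\big|\le\eta(\Lambda).\tag{5}$$

All averages are uniform, and the labels not being averaged are fixed.

**Pieces.** Given a configuration and a test system, define

$$P_j(\xi_j,z)=\begin{cases}0,&D(\xi_j)=\emptyset,\\ \mathbb I[z\in A_{j,\lambda(\ell)}],&D(\xi_j)=\{\ell\},\\ 1-\mathbb I[z\in B_{j,\lambda(v)}],&|D(\xi_j)|\ge2\text{ and }D(\xi_j)\subset D(v)\text{ for some }v\in\mathcal U,\\ 1,&\text{otherwise}.\end{cases}\tag{6}$$

The point $v$ in the third case is unique by property 2. For $\xi=(\xi_1,\dots,\xi_J)\in X^J$, let $F(\xi,z)$ be the average of the values $P_j(\xi_j,z)$ after any piece in conflict at $z$ has been replaced by $1/2$. Exclusion gives

$$\Big|F(\xi,z)-\frac1J\sum_{j=1}^JP_j(\xi_j,z)\Big|\le\frac1{2J}\le\frac\varepsilon2 .\tag{7}$$

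**Selector.** If $z$ were the context, the gates could detect conflicts directly. It is therefore split between the context and additional constrained features. Let $w$ range over a grid, with coordinate sum $|w|$, and let $w\mapsto\rho(w)$ map a level set $\{|w|=\omega\}$ onto $\Gamma$. Let $y$ range over a context grid whose points are identified with $\Gamma$. Define

$$f(\xi,w;y)=\begin{cases}0,&|w|<\omega,\\ F(\xi,\rho(w)+y),&|w|=\omega,\\ 1,&|w|>\omega.\end{cases}\tag{8}$$

The constrained input is $x=(\xi,w)$. Rescale the grids to unit cubes and extend $f$ by multilinear interpolation on each cell. This interpolation is linear and preserves uniform bounds, monotonicity, and products of functions of disjoint variables. Upper bounds can therefore be checked on the grid.

**Theoretical guarantees.** The target is monotonic, and (7) leads to a small unrestricted approximation. For the lower bound, move the pieces one at a time from a lower point with value $1$ to an upper point with value $0$. Mixing shows that a small model can barely distinguish a typical $z$ from a conflict at which this move is possible. At that conflict, monotonicity forbids the model to decrease. Its average therefore falls very little over the $J$ moves, while the target falls from almost $1$ to almost $0$. Formal statements and proofs appear in Appendices A.1–A.5.

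## 4 Results

### 4.1 Separations and their sharpness

Table 1 lists the three separations. The constant score $1/2$ has error at most $1/2$ on every target, so the lower bounds apply to any improvement of $\varepsilon$ on that guarantee.

**Table 1:** Sizes needed for uniform approximation of the constructed targets, for $0<\varepsilon<1/4$.

| Result | Target | Range | Unrestricted, error $\varepsilon$ | Monotonic, error $1/2-\varepsilon$ |
|---|---|---|---|---|
| Theorem 1 | Multilinear, with context | $d\ge C\varepsilon^{-1}\log(1/\varepsilon)$ | $R\le Cd/\varepsilon^2$ | $R^\uparrow\ge2^{c\varepsilon d}$ |
| Theorem 2 | Continuous, $d=4J+2$, scalar context | $r\ge C\varepsilon^{-3}\log(1/\varepsilon)$ | $R\le r$ | $R^\uparrow\ge2^{c\varepsilon^3r}$ |
| Theorem 3 | Multilinear, no context | $d\ge C\varepsilon^{-6}$ | $\mathrm{CP}\le Cd^3$ | $\mathrm{CP}^\uparrow\ge2^{c\varepsilon^{3/2}d^{1/4}}$ |

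**Number of experts.** Every multilinear target is an exact mixture of $2^d$ monomials, so the exponent in Theorem 1 has optimal order for fixed $\varepsilon$. Proposition 1(a) applies the covering idea of the CMRSN approximation theorem to obtain error $3\varepsilon$ with $(3/\varepsilon)^r$ monotonic experts. Hence, for fixed $\varepsilon\le1/8$ and $3\varepsilon\le\delta\le1/2-\varepsilon$, the largest value of $R^\uparrow(f,\delta)$ over continuous monotonic $[0,1]$-valued targets with $d=4J+2$ and $R(f,\varepsilon)\le r$ is $2^{\Theta(r)}$. In this worst-case sense, signed gates and nonmonotonic experts improve on covering only in the constant of the exponent.

**Loss of accuracy.** For multilinear targets, Proposition 1(b) restores monotonicity with one extra expert and multiplies the error by at most $d+1$. Conversely, fix a budget of $S$ experts and take $\varepsilon=C\log(Sd)/d$ in Theorem 1, assuming this is below $1/4$. Then $O(d^3)$ unrestricted experts achieve error $\varepsilon$, while every monotonic score of size $S$ has error above $1/4$. Thus no polynomial increase in size reduces the worst-case factor $d+1$ below order $d/\log d$.

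### 4.2 Factorized Bernstein blocks

Let $f$ be the target of Theorem 3 and $p$ its multilinear approximation. Bernstein operators reproduce multilinear functions. For every degree $N\ge1$, the target is therefore a single ordered Bernstein block, with coefficients $\theta_{\mathbf k}=f(\mathbf k/N)$. The tensor $\bar\theta_{\mathbf k}=p(\mathbf k/N)$ has rank $O(d^3)$ and is entrywise within $\varepsilon$ of $\theta$.

Nevertheless, every ordered tensor whose surface is within $1/2-\varepsilon$ of $f$ has rank at least $2^{c\varepsilon^{3/2}d^{1/4}}$. This includes the cumulative-maximum repair of $\bar\theta$ used by CMRSN, because that repair fixes $\theta$ and is nonexpansive in the maximum norm.

## 5 Conclusion

In uniform approximation, monotonicity of the final score can by itself force an exponential increase in the number of experts. It can also force a stretched-exponential increase in the size of a sparse or factorized Bernstein block.

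These are worst-case results. They do not address average error under natural data distributions or CMRSN models with several smooth layers. Theorems 1 and 2 count experts rather than the parameters inside them, and Theorem 2 imposes no common Lipschitz bound on its targets. The optimal dependence on $\varepsilon$, and whether the exponent $1/4$ in Theorem 3 can be raised, remain open.

## AI Use Statement

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## Reproducibility Statement

No result depends on computation. Beyond linear algebra, the proofs use Hoeffding's inequality, Bertrand's postulate, and Markov's polynomial inequality. The last states that a real polynomial $p$ of degree at most $K$ on an interval $I$ satisfies $\max_I|p'|\le2K^2|I|^{-1}\max_I|p|$.

## A Theoretical Guarantees and Proofs

### A.1 Upper bounds and monotonicity of the targets

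**Proposition 1 (Two repairs).** *Let $f$ be monotonic with values in $[0,1]$, and suppose $R(f,\varepsilon)\le r$.*

*(a) Some monotonic mixture of size at most $(3/\varepsilon)^r$ is within $3\varepsilon$ of $f$.*

*(b) If $f$ is multilinear in $x$, some monotonic mixture of size $r+1$ is within $(d+1)\varepsilon$ of $f$.*

*Proof.* Let $p$ be a mixture of size $r$ within $\varepsilon$ of $f$.

(a) The functions $p(\cdot,u)$ lie in a ball of radius $5/4$ in a normed space of dimension at most $r$. By comparison of volumes, a maximal $\varepsilon$-separated subfamily $\{p(\cdot,u_e)\}$ has at most $(1+5/(2\varepsilon))^r\le(3/\varepsilon)^r$ members. At context $u$, select an index $e$ with $\|p(\cdot,u)-p(\cdot,u_e)\|_\infty\le\varepsilon$ and output the monotonic expert $f(\cdot,u_e)$. The error is at most $3\varepsilon$.

(b) Replace each expert of $p$ by the multilinear interpolant of its values on $\{0,1\}^d$. The error remains at most $\varepsilon$, so each increment along an edge of the cube is at least $-2\varepsilon$. Adding $2\varepsilon(\sum_ix_i-d/2)$ makes all these increments nonnegative and changes the score by at most $d\varepsilon$. □

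**Proposition 2 (Monotonicity of the targets).** *The function (8) is monotonic and has values in $[0,1]$.*

*Proof.* The range is immediate. Suppose piece $j$ is not in conflict at $z$, and let $\xi_j\preceq\xi_j'$. Since $D(\xi_j)\subset D(\xi_j')$, the case of (6) that applies to $\xi_j'$ is no earlier than the one that applies to $\xi_j$.

If the cases agree, so do the points $\ell$ or $v$ involved, and the values are equal. If $\xi_j$ is in the first case or $\xi'_j$ is in the last, the value cannot decrease. A decrease from the second case to the third would require $z\in A_{j,a}\cap B_{j,b}$, which is a conflict. Thus $P_j(\cdot,z)$ is nondecreasing. Pieces in conflict are replaced by constants, so $F(\cdot,z)$ is nondecreasing.

Finally, if $w\preceq w'$ and $w\ne w'$, then $|w|<|w'|$. In that case $f=0$ at $w$ or $f=1$ at $w'$. □

### A.2 The lower-bound argument

For a $2^n\times2^n$ matrix $T$, let $\nu(T)$ be $2^{-n}$ times the sum of its singular values. This is a norm, and the Cauchy–Schwarz inequality gives

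$$\nu(T)^2\le\operatorname{rank}(T)\cdot\mathbb E_{\rho,y}\,T(\rho,y)^2.\tag{9}$$

**Lemma 1 (Nuclear norm of a small score).** *Let $s$ have form (1) or (2) with size $R\ge1$, and suppose $|s-1/2|\le1$. For any inputs $x_\rho$ and contexts $u_y$ indexed by $\Gamma$, the matrix $T(\rho,y)=s(x_\rho,u_y)-1/2$ satisfies $\nu(T)\le3(n+1)R$.*

*Proof.* For form (1), inequality (9) gives $\nu(T)\le\sqrt{R+1}$. For form (2), write

$$T(\rho,y)=\big(s(0,u_y)-\tfrac12\big)+\sum_{e=1}^RS_e(\rho,y),\qquad S_e(\rho,y)=\psi_e(g_e(x_\rho),u_y)-\psi_e(g_e(0),u_y).$$

The first term has norm at most $1$. The matrices $S_e$ are entrywise nonnegative and sum to at most $2$, so each has entries in $[0,2]$.

Fix $e$ and sort the rows by $g_e(x_\rho)$. Every column of $S_e$ is then nondecreasing. For $0\le i\le n$, split the rows into $2^i$ consecutive blocks of equal size, and form $S^{(i)}$ by replacing each row with the first row of its block. Then $\nu(S^{(0)})\le2$ and $S^{(n)}=S_e$.

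The rows of $S^{(i)}-S^{(i-1)}$ agree within each of the $2^i$ blocks, so its rank is at most $2^i$. In each column, the block values are nonnegative increments over nonoverlapping intervals and sum to at most $2$. The mean square entry is therefore at most $4\cdot2^{-i}$, and (9) bounds the norm of the difference by $2$. Summing gives $\nu(S_e)\le2(n+1)$, and hence $\nu(T)\le1+2(n+1)R$. □

**Lemma 2 (Chain inequality).** *Let $F$ be built from a configuration and a test system with error function $\eta$. Let $T_\xi$, $\xi\in X^J$, be matrices indexed by $\Gamma\times\Gamma$ that are entrywise nondecreasing in $\xi$ and satisfy*

$$\big|T_\xi(\rho,y)+\tfrac12-F(\xi,\rho+y)\big|\le\tfrac12-\varepsilon .$$

*If $\Lambda\ge2$ and $\nu(T_\xi)\le\Lambda$ for all $\xi$, then $\eta(\Lambda)\ge\varepsilon/(2J)$.*

*Proof.* Put $Q_\xi(z)=\mathbb E_\rho T_\xi(\rho,\rho+z)$. These functions are nondecreasing in $\xi$ and satisfy

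$$F(\xi,z)-1+\varepsilon\le Q_\xi(z)\le F(\xi,z)-\varepsilon.\tag{10}$$

In particular, $|Q_\xi|\le1$. In the orthonormal basis $e_t=2^{-n/2}\chi_t$, one has $\widehat Q_\xi(t)=2^{-n}\langle e_t,T_\xi e_t\rangle$. The absolute diagonal entries of a matrix sum to at most the sum of its singular values, so $\|\widehat Q_\xi\|_1\le\Lambda$.

For $j\in[J]$, draw independent uniform pairs $(\ell_j,v_j)\in\mathcal L\times\mathcal U$ subject to $\ell_j\preceq v_j$. Set $a_j=\lambda(\ell_j)$ and $b_j=\lambda(v_j)$, and define

$$\xi^{(j)}=(v_1,\dots,v_j,\ell_{j+1},\dots,\ell_J),\qquad H_j=\mathbb E\,\mathbb E_{V_j}Q_{\xi^{(j)}}.$$

Conditioning on $\ell_j$ and all the other pairs fixes $\xi^{(j-1)}$ and $V_{j-1}$ and leaves $b_j$ uniform, by property 3. Conditioning instead on $v_j$ and the other pairs fixes $\xi^{(j)}$ and $V_j$ and leaves $a_j$ uniform. Since $\xi^{(j-1)}\preceq\xi^{(j)}$, the two inequalities in (5) give

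$$H_{j-1}\le\mathbb E\,\mathbb E_{W_j}Q_{\xi^{(j-1)}}+\eta(\Lambda)\le\mathbb E\,\mathbb E_{W_j}Q_{\xi^{(j)}}+\eta(\Lambda)\le H_j+2\eta(\Lambda).$$

For $z\in V_0$, every $P_j(\ell_j,z)$ equals $1$, so (7) and (10) give $H_0\ge\varepsilon/2$. For $z\in V_J$, every $P_j(v_j,z)$ equals $0$, so $H_J\le-\varepsilon/2$. Therefore $\varepsilon\le H_0-H_J\le2J\eta(\Lambda)$. □

### A.3 Configurations

**Lemma 3 (Existence of configurations).**

*(a) Let $q$ be prime, and let $\mathcal C\subset\mathbb F_q^k$ consist of $\Delta\ge2$ words, any two of which differ in more than $k/2$ positions. Then $\{0,1\}^{kq^2}$ contains a $\Delta$-configuration. In particular, $\{0,1\}^{9k}$ contains one with $\Delta=\lceil e^{k/18}\rceil$ for every $k\ge1$.*

*(b) For every $\Delta\ge2$, some four-dimensional grid contains a $\Delta$-configuration.*

*Proof.* (a) Identify the cube with the subsets of $[k]\times\mathbb F_q^2$, and use $\mathcal C$ as the label set. For $a,b\in\mathcal C$ and $a',b'\in\mathbb F_q^k$, define

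$$\ell_{a,a'}=\{(i,a_i,a_i'):i\in[k]\},\qquad v_{b,b'}=\{(i,t,b_it+b_i'):i\in[k],\ t\in\mathbb F_q\},$$

with labels $a$ and $b$. Lower points have equal size, which gives property 1. Containment holds exactly when $a_i'=a_ib_i+b_i'$ for every $i$, which gives property 3.

Suppose two distinct lower points lie below two distinct upper points. By property 3, their labels satisfy $a\ne\tilde a$ and $b\ne\tilde b$. Subtracting the containment equations gives $(a_i-\tilde a_i)(b_i-\tilde b_i)=0$ for every $i$. This is impossible, because each factor is nonzero in more than half of the positions. Property 2 follows.

For $q=3$, Hoeffding's inequality shows that at most a fraction $e^{-k/18}$ of all words differ from a fixed word in at most $k/2$ positions. Greedy selection therefore produces $\lceil e^{k/18}\rceil$ suitable words.

(b) For a word $\gamma\in\{0,\dots,\Delta-1\}^\Delta$, let $\phi(\gamma)$ be the integer with base-$\Delta$ digits $\gamma_1\cdots\gamma_\Delta$, and let $\phi'(\gamma)$ be the integer with these digits reversed. With $Z=\Delta^\Delta-1$, put

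$$\ell_\gamma=\big(\phi(\gamma),\,Z-\phi(\gamma),\,\phi'(\gamma),\,Z-\phi'(\gamma)\big).$$

These points are distinct and have equal coordinate sums, so they are incomparable. A *line in direction $i$* is a set $I$ of $\Delta$ words that agree outside position $i$. Its upper point $v_I$ is the coordinate-wise maximum of the $\ell_\gamma$ with $\gamma\in I$.

If $\ell_\gamma\preceq v_I$, then $\phi(\gamma)$ and $\phi'(\gamma)$ lie between their extreme values on $I$. The first condition fixes the digits before position $i$, and the second fixes those after it. Thus $\ell_\gamma\preceq v_I$ exactly when $\gamma\in I$. Two words share at most one line, which gives property 2. Labeling words by their digit sum modulo $\Delta$ and lines by their direction gives property 3. □

### A.4 Test systems

**Lemma 4 (Small-bias lists; standard).** *For $m,K\ge1$, there are $h_1,\dots,h_K\in\mathbb F_2^m$ such that $|K^{-1}\sum_i\chi_t(h_i)|\le\sqrt{2(m+1)/K}$ for all $t\ne0$. Consequently, $\mathbb I[t=0]$ is uniformly within $\varepsilon/2$ of an average of $\lceil8(m+1)/\varepsilon^2\rceil$ characters.*

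*Proof.* For independent uniform $h_i$, Hoeffding's inequality bounds the failure probability at each $t\neq0$ by $2e^{-(m+1)}$. These probabilities sum to less than $1$. The consequence follows from $\chi_t(h_i)=\chi_{h_i}(t)$. □

**Lemma 5 (A compact test system).** *Let $\Delta\ge J$ and $m=\lceil5\log_2\Delta\rceil$. There is a test system with $n=(J+1)m$ and $\eta(\Lambda)=\Lambda\sqrt{2(m+1)/\Delta}$.*

*Proof.* Take $h_1,\dots,h_\Delta\in\mathbb F_2^m$ from Lemma 4, and let $\mathcal H$ be the set of their values. Since $2^m>(J-1)\Delta^4$, one can choose $\sigma_1,\dots,\sigma_J$ successively so that $\sigma_i+\sigma_j\notin\mathcal H+\mathcal H+\mathcal H+\mathcal H$ for $i\ne j$. The sets $\mathcal H+\mathcal H+\sigma_j$ are then disjoint. Write $z=(\alpha_1,\dots,\alpha_J,\tau)$ with blocks in $\mathbb F_2^m$, and set

$$A_{j,a}=\{z:\alpha_j=h_a\},\qquad B_{j,b}=\{z:\alpha_j+\tau=h_b+\sigma_j\}.\tag{11}$$

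A conflict in piece $j$ implies $\tau\in\mathcal H+\mathcal H+\sigma_j$, which proves exclusion.

Each $V_j$ is parameterized affinely and bijectively by $\tau\in\mathbb F_2^m$. Characters restrict to characters of $\tau$ up to sign, so the restriction of $Q$ has Fourier $\ell_1$ norm at most $\Lambda$. Its constant coefficient is $\mathbb E_{V_j}Q$.

Inside either $V_{j-1}$ or $V_j$, the set $W_j$ is the single point with $\tau=h_{a_j}+h_{b_j}+\sigma_j$. The average of any nonconstant character at this point, over $b_j$ or over $a_j$, has absolute value at most $\sqrt{2(m+1)/\Delta}$. Since $V_{j-1}$ does not depend on $b_j$ and $V_j$ does not depend on $a_j$, both inequalities in (5) follow. □

**Lemma 6 (An explicit test system).** *For every $\Delta\ge2$, there is a test system with $n=\binom J2\Delta^2$ and $\eta(\Lambda)=6\lceil\log_2\Lambda\rceil^2/\Delta$, in which each subspace is a subcube fixing at most $J\Delta$ coordinates.*

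*Proof.* Use one coordinate $z_{i,a;j,b}$ for each $i<j$ in $[J]$ and each $a,b\in[\Delta]$. Set

$$A_{i,a}=\{z:z_{i,a;j,b}=1\text{ for all }j>i\text{ and all }b\},$$

$$B_{j,b}=\{z:z_{i,a;j,b}=0\text{ for all }i<j\text{ and all }a\}.$$

For $i<j$, the sets $A_{i,a}$ and $B_{j,b}$ are disjoint, so pieces $i$ and $j$ cannot both be in conflict. The set $W_j$ prescribes zeros only where the second piece index is at most $j$, and ones only where the first is at least $j$. It is therefore nonempty.

The coordinates fixed by $B_{j,1},\dots,B_{j,\Delta}$ form disjoint blocks that are free in $V_{j-1}$. Those fixed by $A_{j,1},\dots,A_{j,\Delta}$ form disjoint blocks that are free in $V_j$. Both parts of (5) thus concern a subcube $V$ with $\Delta$ disjoint, possibly empty, blocks of free coordinates, each with a prescribed pattern. Let $V^{(b)}$ be the subcube of $V$ on which block $b$ has its pattern.

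Draw $z$ uniformly from $V$, and overwrite each block by its pattern independently with probability $\pi$. Let $\varphi(\pi)$ be the resulting mean of $Q$. Then $|\varphi|\le1$ on $[0,1]$, and

$$\varphi'(0)=\sum_{b=1}^\Delta\big(\mathbb E_{V^{(b)}}Q-\mathbb E_VQ\big).\tag{12}$$

A character has mean zero if it involves a free coordinate outside the blocks. Otherwise its mean is $\pm\pi^k$, where $k$ is the number of blocks it meets. Hence $\varphi$ is a polynomial whose coefficients have absolute sum at most $\Lambda$.

Truncate $\varphi$ at degree $K=\lceil\log_2\Lambda\rceil\ge1$. On $[0,1/2]$, the truncation is bounded in absolute value by $1+\Lambda2^{-K-1}\le3/2$, and it has the same derivative at zero. Markov's inequality gives $|\varphi'(0)|\le6K^2$. Dividing (12) by $\Delta$ proves (5). □

### A.5 Exponential separations

**Lemma 7 (From configurations to expert counts).** *There is an absolute constant $C_0$ such that, for $\Delta\ge\varepsilon^{-C_0}$, every target (8) built from a $\Delta$-configuration and the system (11) satisfies*

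$$R(f,\varepsilon)\le C\varepsilon^{-3}\log\Delta,\qquad R^\uparrow(f,\tfrac12-\varepsilon)\ge\Delta^{1/4}.$$

*Proof.* For the upper bound, replace $F$ in (8) by $J^{-1}\sum_jP_j$. By (7), this costs at most $\varepsilon/2$. Next, approximate every equality test in (11) using the same $K=\lceil8(m+1)/\varepsilon^2\rceil$ characters $\chi_{t_1},\dots,\chi_{t_K}$ from Lemma 4. At any input, each piece uses at most one test, so this costs at most another $\varepsilon/2$.

For every fixed $(\xi,w)$, the resulting function of $y$ lies in the span of

$$1,\qquad\chi_{t_i}(\alpha_j(y)),\qquad\chi_{t_i}(\alpha_j(y)+\tau(y))\qquad(i\in[K],\ j\in[J]).$$

Using these functions as gates gives a mixture of size $2JK+1\le C\varepsilon^{-3}\log\Delta$.

For the lower bound, let $s$ be a monotonic score of form (1) or (2) and size $R$ within $1/2-\varepsilon$ of $f$. Then $|s-1/2|\le1$. For each $\rho\in\Gamma$, choose a selector point $w_\rho$ on the level $\omega$ that maps to $\rho$, and set $T_\xi(\rho,y)=s(\xi,w_\rho;y)-1/2$. Lemmas 1, 2, and 5 give

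$$3(n+1)R\sqrt{\frac{2(m+1)}{\Delta}}\ge\frac{\varepsilon}{2J}.$$

Since $m\le C\log\Delta$ and $n\le C\varepsilon^{-1}\log\Delta$, it follows that $R\ge c\varepsilon^3\Delta^{1/2}(\log\Delta)^{-3/2}$. For sufficiently large $C_0$, the assumption $\Delta\ge\varepsilon^{-C_0}\ge4^{C_0}$ ensures $\Delta\ge J$, $\varepsilon^3\Delta^{1/8}\ge1$, and $c\Delta^{1/8}\ge(\log\Delta)^{3/2}$. Thus $R\ge\Delta^{1/4}$. □

**Theorem 1 (Multilinear targets).** *Let $0<\varepsilon<1/4$ and $d\ge C\varepsilon^{-1}\log(1/\varepsilon)$. There is a partially monotonic multilinear function $f:[0,1]^d\times[0,1]^n\to[0,1]$, with $n\le d$, such that*

$$R(f,\varepsilon)\le Cd/\varepsilon^2,\qquad R^\uparrow(f,\tfrac12-\varepsilon)\ge2^{c\varepsilon d}.$$

*Proof.* Let $k=\lfloor c_1\varepsilon d\rfloor$ and $\Delta=\lceil e^{k/18}\rceil$, where $c_1$ is a small absolute constant. Use the configuration in $\{0,1\}^{9k}$ from Lemma 3(a) and the system of Lemma 5. Take $w\in\{0,1\}^{2n}$ and $\omega=n$, and let $\rho(w)$ be the first half of $w$. This map is onto $\Gamma$, because $(\rho,\mathbf1-\rho)$ has weight $n$. Take $\{0,1\}^n$ as the context grid.

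All grids are Boolean, so $f$ is multilinear. It is monotonic by Proposition 2. It uses $9kJ+2n\le Ck/\varepsilon$ constrained coordinates, which is at most $d$ when $c_1$ is small. Add unused coordinates to reach $d$. The assumption on $d$ ensures $k\ge c_1\varepsilon d/2$ and $\Delta\ge\varepsilon^{-C_0}$. Lemma 7 gives both bounds. □

**Theorem 2 (Fixed dimension).** *Let $0<\varepsilon<1/4$, $d=4\lceil1/\varepsilon\rceil+2$, and $r\ge C\varepsilon^{-3}\log(1/\varepsilon)$. There is a continuous partially monotonic function $f:[0,1]^d\times[0,1]\to[0,1]$ such that*

$$R(f,\varepsilon)\le r,\qquad R^\uparrow(f,\tfrac12-\varepsilon)\ge2^{c\varepsilon^3r}.$$

*Proof.* Let $\Delta=2^{\lfloor c_1\varepsilon^3r\rfloor}$, with $c_1$ small enough that the upper bound of Lemma 7 is at most $r$. The assumption on $r$ ensures $\Delta\ge\varepsilon^{-C_0}$. Use the four-dimensional configuration from Lemma 3(b) and the system of Lemma 5.

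Take $w\in\{0,\dots,2^n-1\}^2$ and $\omega=2^n-1$, and let $\rho(w)$ be the binary expansion of $w_1$. Identify $\Gamma$ with $2^n$ equally spaced contexts in $[0,1]$. The interpolated target is continuous and has $4J+2$ constrained coordinates. Proposition 2 and Lemma 7 complete the proof. □

**Theorem 3 (Sparse and factorized representations).** *Let $0<\varepsilon<1/4$ and $d\ge C\varepsilon^{-6}$. There is an explicit monotonic multilinear function $f:[0,1]^d\to[0,1]$ such that*

$$\mathrm{CP}(f,\varepsilon)\le Cd^3,\qquad\mathrm{CP}^\uparrow(f,\tfrac12-\varepsilon)\ge2^{c\varepsilon^{3/2}d^{1/4}}.$$

*The upper bound is attained by a multilinear approximation.*

*Proof.* By Bertrand's postulate, choose a prime $\Delta$ between $\sqrt d/(4J)$ and $\sqrt d/(2J)$. Apply Lemma 3(a) with $k=1$, $q=\Delta$, and $\mathcal C=\mathbb F_\Delta$. The lower points are the $\Delta^2$ singletons of $\mathbb F_\Delta^2$, and the upper points are its $\Delta^2$ nonvertical lines. Use the system of Lemma 6.

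In (8), fix the context at $0$. Take $w=(w^1,w^2,w^3,w^4)\in(\{0,1\}^n)^4$, $\omega=2n$, and $\rho(w)=w^1+w^3$ in $\Gamma$. The resulting function is multilinear and monotonic. It uses $J\Delta^2+4n\le2J^2\Delta^2\le d$ coordinates, and the others are left unused.

First, consider the upper bound. For this configuration, (6) reads

$$\begin{aligned}P_j={}&1-\mathbb I[\xi_j=\emptyset]-\sum_{\ell}\mathbb I[\xi_j=\ell]\big(1-\mathbb I[z\in A_{j,\lambda(\ell)}]\big)\\&-\sum_v\Big(\mathbb I[\xi_j\subset v]-\mathbb I[\xi_j=\emptyset]-\sum_{\ell\subset v}\mathbb I[\xi_j=\ell]\Big)\mathbb I[z\in B_{j,\lambda(v)}].\end{aligned}$$

There are $O(\Delta^3)$ terms, and each indicator in $\xi_j$ is a product of univariate functions. By Lemma 4, each subcube indicator in $z$ is within $\varepsilon/2$ of a combination of $O(J\Delta/\varepsilon^2)=O(J^3\Delta)$ characters. Each character of $z=w^1+w^3$ is a product of univariate functions of $w$.

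At any $\xi_j$, at most one test in the display has a nonzero coefficient, and that coefficient is $\pm1$. Together with (7), this approximates $F$ within $\varepsilon$ by $O(J^4\Delta^4)=O(d^2)$ products.

By invertibility of the Vandermonde matrix, any function of $|w|$ is a combination of the $4n+1$ product functions $t^{|w|}$, $t=1,\dots,4n+1$. Multiplying the approximation by $\mathbb I[|w|=2n]$ and adding $\mathbb I[|w|>2n]$ therefore gives $O(d^3)$ products. Multilinear interpolation preserves this count and the error.

Second, let $s$ be monotonic, of form (3) with $R$ terms, and within $1/2-\varepsilon$ of $f$. Define

$$T_\xi(\rho,y)=s(\xi,\rho,\mathbf1-\rho,y,\mathbf1-y)-\tfrac12 .$$

At these inputs the target equals $F(\xi,\rho+y)$. Each $T_\xi$ has rank at most $R+1$ and entries in $[-1,1]$, so $\nu(T_\xi)\le\sqrt{R+1}\le2R$ by (9). The matrices are entrywise nondecreasing in $\xi$. Lemmas 2 and 6 give

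$$\lceil\log_2(2R)\rceil\ge\sqrt{\frac{\varepsilon\Delta}{12J}}\ge c\,\varepsilon^{3/2}d^{1/4}.$$

The assumption on $d$ makes the right side at least $4$. Since $\lceil\log_2(2R)\rceil\le\log_2R+2$, the quantity $\log_2R$ is at least half of the right side. □
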